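# Switching times and tristability in strongly coupled swarms with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-propelled agents with delayed attraction can be bistable between a ring and a rotating state, and noise carries them from one to the other. Linear stability analysis locates the bistable region. It does not say how long each state lasts, which one prevails, or whether other states exist. We answer these questions rigorously for the standard planar model with global spring coupling $a$ and noise intensity $D>0$, when $a$ and $N/\sqrt a$ are large and the delay is $\tau=\pi/\sqrt{2a}+\kappa/a$. In this regime the rare fluctuations of the $N$ agents are governed by an explicit free energy. For weak noise and all but five values of $\kappa$, we find every metastable pattern and prove that switching times are $\exp[N(\Delta+o(1))/D]$. The barriers $\Delta$ have closed-form limits as $D\to0$. At long times the ring prevails for $\kappa<0$ and the rotating state for $\kappa>0$. For $-1/8<\kappa<1/7$ there is a third metastable pattern, in which the center of mass and the agents oscillate along perpendicular lines.

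## I. INTRODUCTION

Animals and robots react to where their neighbors were a short time ago. In swarm models such delays create rotational patterns [1,2], which have also been realized with robots [3]. Two patterns recur. In the *ring*, agents circle a resting center of mass. In the *rotating state*, they gather into a cluster that travels around a circle.

The coexistence of the two was reproduced by a moment closure in [4]. Hindes, Edwards, Kamimoto, Triandaf and Schwartz [5] then located the bistable region by a linear stability analysis for large swarms. They pointed to noise-induced switching inside that region and left the analysis of noise open. Switching has been studied in simulations [6], and nonlinear stability of rings has been proved in the absence of noise and delay [7].

Switching times require global information. For reversible mean-field diffusions this information comes from a free energy [8]. Exponential lifetimes were established for such systems in [9,10], and Banerjee [11] obtained sharp exponents for general smooth interactions on the circle. Those results start from a Gibbs measure. A delayed swarm is driven, has memory, and receives noise only through its velocities, so no such measure is given in advance.

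We study the model of [5] with white noise, in units where the mass, propulsion and friction constants equal one:

$$
dr_j=v_j\,dt,\qquad dv_j=\Big[f(v_j)+\frac{a}{N-1}\sum_{k\ne j}\big(r_k(t-\tau)-r_j\big)\Big]dt+\sqrt{2D}\,dW_j. \tag{1}
$$

Here $r_j\in\mathbb R^2$, $f(v)=(1-|v|^2)v$, and the $W_j$ are independent Brownian motions. Put

$$
\omega=\sqrt a,\qquad \Omega=\sqrt{2a},\qquad \tau_0=\pi/\Omega,\qquad \tau=\tau_0+\kappa/a. \tag{2}
$$

Throughout, $\kappa$ and $D>0$ are fixed, while $a$ and $N/\sqrt a$ are large. There is no upper bound on $N$, so the results include $N\to\infty$ at a fixed large coupling.

We show that a Gibbs structure emerges in this regime, and that it is accurate enough to control Eq. (1) over exponentially long times. Theorem 1 gives the switching law whenever the free energy has finitely many critical orbits. Theorem 2 verifies this condition at weak noise, apart from five values of $\kappa$, and computes the patterns and barriers.

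Several of the tools are borrowed. Averaging for noisy delay equations near an instability is developed in [12]. The pathwise treatment of mean-field limits goes back to Tanaka [13], and coupling by a change of measure to [14]. The analysis of excursions follows the approach of Freidlin and Wentzell [15], as does [11].

## II. SWARMING PATTERNS AND SWITCHING

### A. Amplitudes and free energy

A bar denotes an average over agents, and a star denotes complex conjugation. Let $V=\bar v$, $u_j=v_j-V$, $y_j=\omega(r_j-\bar r)$ and $\varepsilon=\omega/(N-1)$. Equation (1) splits into

$$
dy_j=\omega u_j\,dt,\qquad du_j=-\omega y_j\,dt+dG_j,\qquad dV=-a\Big(\int_{t-\tau_0}^tV\Big)dt+dG, \tag{3}
$$

where

$$
\begin{aligned}
dG_j&=\big[f(v_j)-\bar f-\varepsilon y_j(t-\tau)\big]dt+\sqrt{2D}\,d(W_j-\bar W),\\
dG&=\Big[\bar f-a\int_{t-\tau}^{t-\tau_0}V\Big]dt+\sqrt{2D}\,d\bar W .
\end{aligned}
$$

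Without these forcing terms, the relative motions oscillate at frequency $\omega$ and the center of mass at frequency $\Omega$. With $c=(1+i\pi/4)^{-1}$, define amplitudes in $\mathbb C^2$ by

$$
z_j=\frac{e^{-i\omega t}}{\sqrt2}(u_j+iy_j),\qquad
Z=\frac{c\,e^{-i\Omega t}}{\sqrt2}\Big[V(t)+\frac{i\Omega}{2}\int_0^{\tau_0}(1+e^{i\Omega s})V(t-s)\,ds\Big].
$$

Then $\bar z=0$, and differentiation gives the exact equations

$$
dz_j=\frac{e^{-i\omega t}}{\sqrt2}\,dG_j,\qquad dZ=\frac{c\,e^{-i\Omega t}}{\sqrt2}\,dG. \tag{4}
$$

The constant $c$ is chosen so that $V=\sqrt2\,\mathrm{Re}(Z_0e^{i\Omega t})$ has amplitude $Z=Z_0$.

Let $U(Z,z)$ be the average over $\alpha,\beta$ of $\frac12|v|^4-|v|^2-\kappa|Z|^2$, where $v=\sqrt2\,\mathrm{Re}(Ze^{i\alpha}+ze^{i\beta})$. For $z=(z^1,z^2)$ write

$$x=|z|^2,\qquad \sigma=\big(|z^1|^2-|z^2|^2,\;2\,\mathrm{Re}\,z^1z^{2*}\big),$$

and define $X,\Sigma$ in the same way from $Z$. Then

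$$
2U=X^2+\tfrac12|\Sigma|^2+x^2+\tfrac12|\sigma|^2+4Xx+2\Sigma\cdot\sigma-2x-2(1+\kappa)X. \tag{5}
$$

The number $Y=|\Sigma|$ ranges from $0$, for circular motion, to $X$, for motion on a line.

Averaging Eq. (4) over the two phases gives what we call the *thermal system*:

$$
\begin{aligned}
dz_j&=-\tfrac14\big[\nabla_zU(Z,z_j)-\overline{\nabla_zU}\big]dt+\sqrt{D/2}\;d(B_j-\bar B),\\
dZ&=-\tfrac c4\,\overline{\nabla_ZU}\,dt+c\sqrt{D/2N}\;dB_0 .
\end{aligned}\tag{6}
$$

The gradients and the independent standard Brownian motions are those of $\mathbb C^2=\mathbb R^4$. Lemma 2 in the Appendix justifies this step.

The delay has given the center of mass a complex mobility $c$. The damping of $Z$ is proportional to $\mathrm{Re}\,c$ and its noise variance to $|c|^2$, and

$$|c|^2=\mathrm{Re}\,c .$$

The center of mass therefore has exactly the same temperature as the agents. The remaining drift, proportional to $i\,\overline{\nabla_ZU}$, is divergence free and conserves $\bar U$. Hence Eq. (6) preserves the finite measure

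$$
\Pi=e^{-N\bar U/D}\,dZ\,dz_1\cdots dz_{N-1}\qquad\text{on }\{\bar z=0\}. \tag{7}
$$

Time reversal with respect to $\Pi$ replaces $c$ by $c^*$. Since $U(Z^*,z)=U(Z,z)$, the reversed process is Eq. (6) with $Z$ conjugated.

Define the free energy and the associated probability density by

$$
\Phi(Z)=-D\log\int_{\mathbb C^2}e^{-U(Z,z)/D}dz,\qquad \rho_Z(z)=e^{[\Phi(Z)-U(Z,z)]/D}. \tag{8}
$$

### B. Switching law

A *macrostate* is a pair $(Z,\rho)$, where $\rho$ is a centered probability measure on $\mathbb C^2$ with finite second moment. We identify macrostates related by the symmetries $Z\mapsto e^{i\alpha}OZ$, $z\mapsto e^{i\beta}Oz$, with $O\in O(2)$. The distance $d$ between two macrostates is $|Z-Z'|$ plus the Wasserstein-1 distance between $\rho$ and $\rho'$, minimized over symmetries.

The macrostate $\xi(t)$ of the swarm consists of $Z(t)$ and the empirical measure of the $z_j(t)$. We write $e_Z=(Z,\rho_Z)$.

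The symmetry orbits of $Z$ are labeled by the wedge $0\le Y\le X$. A *pattern* is a macrostate $e_Z$ for which $Z$ is a local minimum of $\Phi$. For patterns $K,K'$, the *height* $H(K,K')$ is the infimum of $\max\Phi$ over paths in the wedge that join them. For sets of patterns, $H$ is the minimum over pairs.

A history of Eq. (1), given on an interval of length $\max(\tau,\tau_0)$, is *$M$-bounded* if $4\sup|V|^2+\sup\overline{|z|^2}\le M$ there.

*Eventually* means whenever $a$ and $N/\sqrt a$ exceed a constant. *With high probability* means eventually with probability at least $1-e^{-\gamma N}$, for some $\gamma>0$. These constants may depend on the fixed parameters and tolerances, but not on $a$, $N$ or the initial history.

**Theorem 1.** *Fix $\kappa$, $D>0$ and $M_0$. Suppose that $\Phi$ has finitely many critical orbits. Consider Eqs. (1) and (2) with an $M_0$-bounded initial history.*

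*(a) Let $\lambda,\epsilon>0$. With high probability, $\xi(t)$ lies within $\epsilon$ of a pattern for all but a fraction $\epsilon$ of the interval $[0,e^{\lambda N}]$. If $D\lambda>\max H-\min\Phi$, this remains true when only the patterns that minimize $\Phi$ are counted.*

*(b) There is $\epsilon_0>0$ with the following property. Let $\mathcal T$ be a nonempty set of patterns, and let $K$ have the least free energy among the patterns outside $\mathcal T$. Start within $\epsilon_0$ of $K$, and let $T_{\mathcal T}$ be the first time at which $\xi$ is within $\epsilon_0$ of $\mathcal T$. Then for every $\epsilon>0$, with high probability,*

$$
\Big|\frac DN\log T_{\mathcal T}-\Delta\Big|\le\epsilon,\qquad \Delta=H(K,\mathcal T)-\Phi(K). \tag{9}
$$

The proof is in the Appendix. Its main difficulty is that Eq. (6) approximates the swarm only over bounded times, and the swarm itself does not preserve $\Pi$.

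### C. Ring, rotating and crossed states

**Theorem 2.** *Let $\kappa\notin\{-\frac12,-\frac18,\frac17,\frac12,1\}$. For all sufficiently small $D>0$, the function $\Phi$ has finitely many critical orbits. Its patterns are exactly the following, described by their limits as $D\to0$.*

- *The **ring**, for $\kappa<1$. Here $Z=0$, and the agents move on circles at unit speed, half in each direction.*
- *The **rotating state**, for $\kappa>-\frac12$. Here $z=0$, and the center of mass moves on a circle at speed $\sqrt{1+\kappa}$.*
- *The **crossed state**, for $-\frac18<\kappa<\frac17$. In suitable Cartesian axes, and with uniformly distributed phases $\beta_j$, its amplitudes correspond to the velocities*

$$
v_j=\frac2{\sqrt5}\Big(\sqrt{1+3\kappa}\,\cos(\Omega t+\alpha),\ \sqrt{1-2\kappa}\,\cos(\omega t+\beta_j)\Big). \tag{10}
$$

*The unique global minimum is the ring if $\kappa<0$ and the rotating state if $\kappa>0$.*

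*Whenever the patterns concerned exist, Eq. (9) applies to switching from ring to rotating, from rotating to ring, and from crossed to the pair formed by the other two. As $D\to0$, the respective barriers tend to*

$$
\begin{aligned}
\Delta_{\rm ring\to rot}&=\tfrac19(1-\kappa)^2+\tfrac16(2+\kappa)\max(-\kappa,0),\\
\Delta_{\rm rot\to ring}&=\tfrac19(1+2\kappa)^2+\tfrac16(2+\kappa)\max(\kappa,0),\\
\Delta_{\rm crossed}&=\tfrac1{90}\min\{(1+8\kappa)^2,\,(1-7\kappa)^2\}.
\end{aligned}\tag{11}
$$

*Proof.* We first study $\Phi_0(Z)=\min_zU(Z,z)$. Equation (5) is strictly convex in $(x,\sigma)$ on the cone $|\sigma|\le x$. It has a unique minimizer there, with $\sigma$ antiparallel to $\Sigma$. Thus

$$2\Phi_0=X^2+\tfrac12Y^2-2(1+\kappa)X+g,$$

where $g$ is the following $C^1$ function.

| Region | Minimizer | $g$ |
|---|---|---|
| I: $X+Y\le\frac12$ | $x=1-2X,\ \lvert\sigma\rvert=2Y$ | $-(1-2X)^2-2Y^2$ |
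| II: $X+Y\ge\frac12,\ 2X-Y\le1$ | $x=\lvert\sigma\rvert=\frac23(1-2X+Y)$ | $-\frac23(1-2X+Y)^2$ |
| III: $2X-Y\ge1$ | $x=0$ | $0$ |

*Critical orbits.* The vertex of the wedge is always critical. By symmetry, a point on an edge is critical exactly when the derivative along that edge vanishes. In the interior, $\partial_Y\Phi_0\neq0$ in regions I and III. Solving the remaining linear equations gives the complete list.

| Orbit | $(X,Y)$ | Exists for | $2\Phi_0$ |
|---|---|---|---|
| ring | $(0,0)$ | all $\kappa$ | $-1$ |
| rotating | $(1+\kappa,\,0)$ | $\kappa>-\frac12$ | $-(1+\kappa)^2$ |
| crossed | $X=Y=\frac25(1+3\kappa)$ | $-\frac18<\kappa<\frac12$ | $-\frac23-\frac2{15}(1+3\kappa)^2$ |
| $P_1$ | $X=Y=\frac29(1-\kappa)$ | $-\frac18<\kappa<1$ | $-1+\frac29(1-\kappa)^2$ |
| $P_2$ | $\frac19(5+\kappa,\,4+8\kappa)$ | $-\frac12<\kappa<\frac17$ | $-(1+\kappa)^2+\frac29(1+2\kappa)^2$ |
| $P_3$ | $(\frac13(1-\kappa),\,0)$ | $-\frac12<\kappa<1$ | $-1+\frac13(1-\kappa)^2$ |
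| $P_4$ | $X=Y=\frac23(1+\kappa)$ | $\kappa>\frac12$ | $-\frac23(1+\kappa)^2$ |

None lies on a boundary between regions. Each is nondegenerate transverse to its orbit, as the following derivatives of $2\Phi_0$ show.

- At the vertex the quadratic part is $2(1-\kappa)|Z|^2$.
- On $Y=0$, the transverse coordinates are $(X,\Sigma)$. The Hessian is $\mathrm{diag}(2,1,1)$ at the rotating state and $\mathrm{diag}(-6,-3,-3)$ at $P_3$.
- On $Y=X$, the transverse coordinates are $(X,s)$, where $Y=\sqrt{X^2-s^2}$ and the sign of $s$ is the sense of rotation. The Hessian is $\mathrm{diag}(-9,3)$ at $P_1$ and $\mathrm{diag}(3,-1)$ at $P_4$. At the crossed state it is $\mathrm{diag}\big(\frac53,\frac{2(1-7\kappa)}{5X}\big)$.
- At $P_2$ the Hessian in $(X,Y)$ has determinant $-6$.

This identifies the local minima. The minimizers in the first table give the stated motions.

*Heights.* Two components of a sublevel set in the wedge can merge only at a critical orbit whose descending directions are disconnected modulo symmetry. Reflection identifies $\pm s$. So only $P_1$ and $P_2$ qualify, and each can produce one merger. When there are two minima, exactly one of $P_1,P_2$ exists, and it is the pass between them.

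When there are three minima, both mergers are needed. The edge $Y=X$ descends from $P_1$ to the ring on one side and to the crossed state on the other. For $P_2$, restrict Eq. (5) to $|\sigma|=x$, with $\sigma$ antiparallel to $\Sigma$. The result is a quadratic function of $(X,Y,x)$ that is stationary at $P_2$. It therefore decreases along the straight segments from $P_2$ to the lower crossed and rotating states. So $P_1$ joins ring to crossed, and $P_2$ joins crossed to rotating.

The height between ring and rotating is the larger of these two values, and

$$\Phi_0(P_1)-\Phi_0(P_2)=\tfrac16\kappa(2+\kappa).$$

Subtracting the values at the minima gives Eq. (11). The table also shows that, for $-\frac18<\kappa<\frac17$, the crossed state lies above both other minima. This verifies the hypothesis of Theorem 1(b) and the claim about the global minimum.

*Positive noise.* For large $|Z|$, the radial derivative of $U$ in $Z$ is positive for every $z$. So the critical points of $\Phi$ lie in a ball that does not depend on $D$.

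After the terms of Eq. (5) that do not involve $z$ are removed, $\Phi$ is a concave function of $(X,\Sigma)\in\mathbb R^3$. As $D\to0$ it converges pointwise to the differentiable concave function $g/2$. Hence $\Phi\to\Phi_0$ locally in $C^1$.

Away from the boundaries between regions, $U(Z,\cdot)$ is minimal on two symmetric circles, one circle, or the origin. Its normal Hessian there is positive definite:

- In region I, $(x,\sigma)$ are local coordinates transverse to the circles.
- In region II, $Y>0$, and the constraint $x\ge|\sigma|$ is strictly active because $\partial_x(2U)=\frac23(2X+2Y-1)>0$.
- In region III, the part of $2U$ quadratic in $z$ is at least $2(2X-Y-1)x$.

Laplace's method with parameters then gives $C^2$ convergence near each critical orbit. Each orbit therefore persists uniquely and with the same index, and $C^1$ convergence excludes any others. The critical values and heights converge as well. ∎

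As a consistency check, the stability limits $\kappa=1$ and $\kappa=-\frac12$ give $\tau=1.542$ at $a=3.243$ and $\tau=1.045$ at $a=3.5$. The near-threshold delays used in [5] at these couplings are $1.565$ and $1.059$. Our proofs, however, do not say how large $a$ must be.

## III. CONCLUSION

For strong coupling, large swarms and delays of the form (2), noise-induced switching reduces to the study of one function of two variables. At weak noise this gives all metastable patterns, their switching exponents, and the delay $\pi/\sqrt{2a}$ at which the ring and rotating states exchange dominance.

Near that delay there is also a crossed state, which to our knowledge has not been reported. At $\kappa=0$ its limiting barrier is $1/180$, compared with $1/9$ for the other two states. The lowest passes between ring and rotating break circular symmetry: restricting the center of mass to circular motion would give the larger barrier $1/6$.

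Moderate coupling, the noiseless dynamics and the prefactors of the switching times are not treated here.

## IV. APPENDIX

We prove Theorem 1. Positive constants $C,\gamma$ may change from line to line, and $\theta=e^{-N/D}$. An event is *negligible* if, for every $L$, its probability is eventually below $e^{-LN}$.

Let $\mathcal S_M$ be the set of macrostates with $|Z|^2+\int|z|^2d\rho\le M$. It is compact for $d$. A thermal state is *$M$-bounded* if its macrostate lies in $\mathcal S_M$. The macrostate of an $M$-bounded history also lies there, because $|Z|\le2\sup|V|$.

We repeatedly use the inequality

$$
\mathbb P\Big(\sup_t\big[m_t-\tfrac N2\langle m\rangle_t\big]\ge L\Big)\le e^{-LN}, \tag{12}
$$

valid for continuous local martingales with $m_0=0$.

### A. Moment bounds

**Lemma 1.** *Each of the following holds with probability at least $1-e^{-LN}$.*

*(i) For a thermal system started from an $M$-bounded state,*

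$$\sup_{t\le T}\big(|Z|^2+\overline{|z|^2}\big)+\int_0^T\overline{|z|^4}\le C(M,T,L).$$

*(ii) For a thermal system with any initial state, $|Z|^4+\overline{|z|^4}\le C(L)$ at any given time $t\ge1$.*

*(iii) For the swarm, let $E=\overline{|z|^2}$ and fix $s\geq 0$. Then for all $t\ge s$,*

$$E(t)+\tfrac18\int_s^t\overline{|u|^4}\le E(s)+L+\int_s^t\big[C+\varepsilon^2E(t'-\tau)\big]dt'.$$

*Proof.* (i) Phase invariance makes the Hermitian product of $Z$ and $\nabla_ZU$ real. Hence $Q=|Z|^2/\mathrm{Re}\,c+\overline{|z|^2}$ has drift at most $C-\gamma(|Z|^4+\overline{|z|^4})$. Its quadratic variation grows at rate at most $CQ/N$. Apply Eq. (12).

(ii) Choose $C_0$ so that $A=\bar U+C_0$ is comparable to $1+|Z|^4+\overline{|z|^4}$, and put

$$\Gamma=\mathrm{Re}\,c\,\big|\overline{\nabla_ZU}\big|^2+\overline{\big|\nabla_zU-\overline{\nabla_zU}\big|^2}.$$

The drift of $A$ is at most $-\Gamma/4+CA^{1/2}$, and its quadratic variation rate is $D\Gamma/2N$. Pairing the gradient with $(Z,z)$ and using Cauchy–Schwarz gives $\Gamma\ge\gamma A^{3/2}-C$. For $t\le1$, the drift of $\exp(Nt^3A/2D)$ divided by its value is therefore at most

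$$\frac N{2D}\big(3t^2A-\gamma t^3A^{3/2}+C\big)\le CN.$$

Markov's inequality proves the claim at $t=1$, and the Markov property extends it to later times.

(iii) Since $\bar u=0$,

$$\overline{u\cdot f(v)}=\overline{u\cdot(f(v)-f(V))}\le\overline{|u|^2}-\tfrac14\overline{|u|^4}.$$

The quadratic variation rate of $E$ is $2D\overline{|u|^2}/N$. Apply Itô's formula and Eq. (12). ∎

We also need a stability estimate in the norm $\|(Z,z)\|^2=|Z|^2+\overline{|z|^2}$. On bounded sets of centered states, the drift $F$ of Eq. (6) satisfies

$$
\langle p-q,\,F(p)-F(q)\rangle\le C\|p-q\|^2, \tag{13}
$$

with $C$ independent of $N$. Indeed, the part of $U$ quartic in $z$ is convex. The rest is at most quadratic in $z$, so it contributes a drift that is Lipschitz on bounded sets. The same argument applies with an expectation in place of the average.

### B. Averaging

**Lemma 2.** *Let $a,N/\sqrt a\to\infty$ along any sequence. Consider a swarm or thermal system $(Z,z)$ and a thermal system $(Z',z')$, both initially $M$-bounded. Suppose that $|Z-Z'|+\overline{|z-z'|}\to0$ at time zero. The two can be coupled so that, for all $T,\eta>0$, outside a negligible event,*

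$$|Z-Z'|+\overline{|z-z'|}\le\eta\qquad\text{on }[0,T].$$

*In the case of the swarm we also have, outside a negligible event,*

$$
\big|V-\sqrt2\,\mathrm{Re}(Ze^{i\Omega t})\big|\le C\sqrt M\,e^{-\gamma\omega t}+\eta\qquad\text{on }[0,T]. \tag{14}
$$

*For each $L$, outside events of probability $e^{-LN}$, the macrostate paths on $[0,T]$ are asymptotically equicontinuous.*

*Proof. Step 1: the linear delay equation.* The unforced equation for $V$ has characteristic function $\mu+a(1-e^{-\mu\tau_0})/\mu$, which does not vanish at zero. Write a root as $\mu=\omega(p+i\nu)$ and put $s=\pi/\sqrt2$. Then

$$(p+i\nu)^2+1=e^{-(p+i\nu)s}.$$

If $p,\nu\ge0$, then $p^2+\nu^2\le2$, so $\nu s\le\pi$. The imaginary part reads $2p\nu+e^{-ps}\sin\nu s=0$. There is no positive real root, so only $\mu=i\Omega$ remains. This root is simple, with derivative $2/c$.

All roots other than $\pm i\Omega$ thus have negative real part. Consequently each unforced solution equals its projection on these two modes plus an exponentially decaying remainder [16, Ch. 7]. In the time variable $\omega t$ the equation contains no parameter. Its fundamental solution is therefore $\mathrm{Re}(ce^{i\Omega t})+k(\omega t)$, where $k$ and $k'$ decay exponentially.

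Variation of constants and an integration by parts now bound the left side of Eq. (14) by

$$
C\sqrt M e^{-\gamma\omega t}+C\int_0^\infty e^{-\gamma s}\,\mathrm{osc}_G(s/\omega)\,ds, \tag{15}
$$

where $\mathrm{osc}_G$ is the modulus of continuity of $G$ on $[0,t]$.

*Step 2: the coupling.* Two thermal systems are given the same noise. For the swarm, write $W_j=W_j'-\bar W'+W_0/\sqrt N$ with independent Brownian motions, and set

$$\tilde B_j=\sqrt2\int e^{-i\omega t}dW_j',\qquad \tilde B_0=\sqrt2\int e^{-i\Omega t}dW_0.$$

Sampled at multiples of its half period, each of these is a standard Brownian motion in $\mathbb C^2$. Interpolating with independent Brownian bridges defines $B_j$ and $B_0$. Then

$$\mathbb P\Big(\sup_{[0,T]}|\tilde B_j-B_j|>\delta\Big)\le C\omega e^{-\gamma\omega\delta^2}\qquad(j\ge0).$$

Fix $L$. Outside events of probability $e^{-LN}$, the following hold.

- The bounds of Lemma 1(i) and (iii) are in force.
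- The empirical laws of the paths $B_j$ lie in a fixed compact set. So do the paths $\bar B$, $B_0/\sqrt N$ and $\bar W$. This is the exponential tightness in the theorems of Sanov and Schilder [17].
- The quantities $\overline{1\wedge\sup|\tilde B_j-B_j|}$, $\sup|\overline{\tilde B}-\bar B|$ and $\sup|\tilde B_0-B_0|/\sqrt N$ tend to zero. This follows from the last display and the binomial Chernoff bound.

It suffices to prove convergence along an arbitrary sequence of outcomes with these properties. The rest of the argument is deterministic.

*Step 3: compactness.* Stop all paths if $|V|$ reaches a large constant $M'$. Up to that time $\int\overline{|v|^4}$ is bounded, so $\bar f$ is bounded in $L^{4/3}$. Hence the paths $G$ and $Z$ are relatively compact, and Eq. (15) gives Eq. (14).

Write

$$z_j=w_j+p_j,\qquad w_j=z_j(0)+\frac1{\sqrt2}\int e^{-i\omega t}f(v_j)\,dt .$$

The path $p_j$ is the sum of $\sqrt{D/2}\,B_j$, a relatively compact path common to all agents, and an error. The error tends to zero in empirical probability. It includes the term $\varepsilon y_j(t-\tau)$, which is small because $\varepsilon\to0$ and $E$ is bounded. Moreover,

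$$\frac d{dt}|w_j|^2=\big[v_j-V-\sqrt2\,\mathrm{Re}(p_je^{i\omega t})\big]\cdot f(v_j)\le C\big(1+|V|^4+|p_j|^4\big). \tag{16}$$

So $w_j$ is bounded and Lipschitz, with constants depending only on $M'$, $|z_j(0)|$ and $\sup|p_j|$. The same estimate holds for thermal systems, with $Z$ in place of $V$. The empirical laws of the paths $(z_j,z_j',B_j)$ are therefore tight.

*Step 4: the limit.* Pass to a convergent subsequence. Since $f$ is a polynomial and $\Omega/\omega=\sqrt2$ is irrational, the Riemann–Lebesgue lemma replaces each oscillatory integral by its phase average. Because $\Omega\tau_0=\pi$ and $\Omega(\tau-\tau_0)\to0$, the term $-a\int_{t-\tau}^{t-\tau_0}V$ equals $\kappa\sqrt2\,\mathrm{Re}(Ze^{i\Omega t})+o(1)$ for $t>0$. The fourth-moment bound lets averages of cubic terms pass to the limit.

Both systems therefore converge to solutions of

$$
\begin{aligned}
z(t)&=z(0)-\tfrac14\int_0^t\nabla_zU+b(t)+\Lambda(t),\qquad \mathbb Ez(t)=0,\\
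Z(t)&=Z(0)-\tfrac c4\int_0^t\mathbb E\nabla_ZU+b_0(t).
\end{aligned}\tag{17}
$$

Here $\mathbb E$ refers to the limiting empirical law, and $Z,\Lambda,b_0$ are nonrandom. The two solutions have the same data $(Z(0),z(0),b,b_0)$. By Fatou's lemma, both satisfy $\sup\mathbb E|z|^2+\int\mathbb E|z|^4<\infty$.

Their difference is absolutely continuous. The paths $\Lambda$ drop out of its squared norm because the means vanish. Equation (13) and Gronwall's lemma show that the solutions coincide. The second-moment bounds then give convergence in the stated distance, as well as equicontinuity.

Finally, Eq. (14) and the bound on $Z'$ keep $|V|$ below a constant independent of $M'$. For $M'$ large, the stopping therefore does not occur. ∎

### C. Mean-field flow and Gibbs weights

Set

$$\mathcal F(Z,\rho)=\Phi(Z)+D\,\mathrm{KL}(\rho\,|\,\rho_Z),$$

where KL is relative entropy. This function is lower semicontinuous and has compact sublevel sets. Call $e_Z$ *critical* if $\nabla\Phi(Z)=0$.

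In Eq. (17), take $b_0=0$ and $b=\sqrt{D/2}\,B$, with $B$ a Brownian motion independent of $z(0)$. Steps 3 and 4 give existence and uniqueness. This defines a semiflow $S_t$ on macrostates.

**Lemma 3.** *Each $S_tp$ converges to a critical state as $t\to\infty$. If $p=e_Z$, the limit has free energy at most $\Phi(Z)$.*

*If the $M$-bounded initial data of a swarm or thermal system have macrostates converging to $p$, then for all $T,\eta>0$, with high probability, $\sup_{t\le T}d(\xi(t),S_tp)\le\eta$.*

*Proof.* We begin with the last claim. By Lemma 2 it suffices to treat thermal systems. Suppose the failure probability were $e^{-o(N)}$ along a subsequence. By Hoeffding's inequality and Gaussian tail bounds, we could choose failing outcomes as in Step 2 for which $B_0/\sqrt N\to0$ and the empirical law of $(z_j(0),B_j)$ converges to the product law. Steps 3 and 4 would then give a contradiction.

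Lemma 1(ii) passes to the limit. So $Z$ and $\ell=\int\nabla_zU\,d\rho$ are bounded for $t\ge1$, and the cubic damping bounds all moments of $\rho$ uniformly for $t\ge2$. If $p=e_Z$, Eq. (16) also bounds all moments near $t=0$.

We use the standard entropy identity for a Fokker–Planck equation with constant diffusion, bounded second moments and drift in $L^2(\rho\,dt)$ [18]. It states that the entropy is finite at positive times and obeys the chain rule, starting from time zero if it is initially finite. Here it gives

$$
-4\frac{d\mathcal F}{dt}=\mathrm{Re}\,c\,\Big|\int\nabla_ZU\,d\rho\Big|^2+\int\big|\nabla_zU-\ell+D\nabla\log\rho\big|^2d\rho .
$$

The right side is integrable at infinity, and the orbit is uniformly continuous. Every limit point is thus approached along times at which the right side tends to zero.

At such a point, $D\nabla\rho+(\nabla_zU-\ell)\rho=0$, so $\rho\propto e^{\langle\ell,z\rangle/D}\rho_Z$. Since $\rho_Z$ is even and $\rho$ is centered, $\ell=0$. Then $\nabla\Phi(Z)=\int\nabla_ZU\,d\rho_Z=0$. The limit set is connected and there are finitely many critical states, so the orbit converges. ∎

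**Lemma 4.** *For closed $A\subset\mathcal S_M$,*

$$\Pi(A)\le\theta^{\,h-o(1)}\quad\text{for every finite }h\le\inf_A\mathcal F.$$

*If $e_Z\in\mathcal S_{M-1}$, every neighborhood of $e_Z$ in $\mathcal S_M$ has $\Pi$-measure at least $\theta^{\,\Phi(Z)+o(1)}$.*

*Proof.* For the upper bound, cover $A$ by small balls and freeze $Z$ in each. This changes $\bar U$ by a small amount, since second moments are bounded. Drop the bounded factor $e^{-U(Z,z_N)/D}$ and apply Sanov's theorem to the other $N-1$ variables.

For the lower bound, let $k=\lceil N^{2/3}\rceil$ and sample $N-k$ variables from $\rho_Z$. With probability tending to one, their empirical law and second moment are close to those of $\rho_Z$, and their sum $s$ satisfies $|s|\le k$. Restrict the next $k-1$ variables to within $1/k$ of $-s/k$. Then $|z_N|\le2$. Let the center amplitude vary within $1/N$ of $Z$. These restrictions cost a factor $e^{-o(N)}$. ∎

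### D. Comparison of nearby initial data

The point of the next lemma is that $\delta$ does not depend on $T$ or $\eta'$.

**Lemma 5.** *Given $M,L,\eta$, there is $\delta>0$ such that for all $T\ge2$ and $\eta'>0$ the following holds eventually. Let $\xi,\xi'$ be the macrostates of two systems, each either a swarm or a thermal system. Suppose their initial data are $M$-bounded and $d(\xi(0),\xi'(0))\le\delta$. Then for each Borel set $A$ of paths on $[0,T]$,*

$$\mathbb P(\xi\in A)\le\theta^{-\eta}\,\mathbb P(\xi'\in A^+)+e^{-LN}.$$

*Here $A^+$ consists of the paths that follow some path in $A$ to within $\eta$ on $[0,2]$ and to within $\eta'$ on $[2,T]$.*

*Proof.* By Lemma 2 we may assume that both systems are thermal. After a symmetry and a relabeling, $|Z-Z'|+\overline{|z-z'|}\le\delta$ initially. Drive both systems with the same noise.

Fix a small $\delta_1$. If $\delta$ is small enough, then outside an event of probability $Ce^{-(L+1)N}$ the macrostates stay within $\delta_1$ on $[0,1]$. On the same event the states are within $\delta_1$ in the norm $\|\cdot\|$ at time 1. This follows from Lemma 2, Lemma 1(ii), and interpolation between first and fourth moments.

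From time 1 on, give the second system an extra drift of norm $(C+1)\delta_1$ directed toward the first, with $C$ from Eq. (13). Switch it off when the systems meet, or when the first violates the bound of Lemma 1(i) on $[0,2]$. If that bound holds, their distance decreases at rate at least $\delta_1$. They then coincide from time 2 on.

The extra drift is an adapted shift of the Brownian motions, with squared Cameron–Martin norm at most $CN\delta_1^2$. Its Girsanov density is at least $\theta^\eta$, outside an event of probability $\exp(-\gamma\eta^2N/\delta_1^2)$. Taking $\delta_1$ small proves the claim. ∎

### E. Confinement over exponential times

Let $t_M$ be the first time at which the history of the swarm ceases to be $M$-bounded. Lemma 2 alone does not control this time, because a few very distant agents could carry much of the energy.

**Lemma 6.** *Given $M_0$ and $L$, there is $M$ such that, from any $M_0$-bounded history, $t_M>e^{LN}$ with high probability.*

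*Proof.* All estimates below concern times $t\le t_M\wedge e^{LN}$.

Apply Lemmas 1 and 2 on $[k,k+2]$ for each integer $k<t_M\wedge e^{LN}$. On $[k+1,k+2]$ the thermal system has a bound that does not depend on its initial state. On $[0,1]$ it has a bound depending on $M_0$. A union bound shows that, for any fixed $J$, with high probability,

$$
|V|^2+\overline{|z|^2\wedge J}\le M_1. \tag{18}
$$

Here $M_1$ depends on $M_0$ and $L$, but not on $M$ or $J$.

It remains to bound $\overline{(|z|^2-J)_+}$ independently of $M$, for a suitable $J=J(M)$. By Lemma 1(iii), with high probability,

$$\int_s^t\overline{|u|^4}\le C_M(1+t-s)\qquad\text{for all }s\le t .$$

Put $\psi(y)=y(1+|y|^2)^{-1/3}$ and

$$I_j=\int_{t-\tau}^te^{s-t}|y_j(s)|^{4/3}ds,\qquad E_j=|z_j|^2+\omega^{-1}\psi(y_j)\cdot u_j+\tfrac14I_j .$$

Eventually $E_j\ge|z_j|^2/2$. We have $|\psi|\le|y|^{1/3}$, $\|\nabla\psi\|\le1$ and $\psi\cdot y\ge|y|^{4/3}-1$.

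Let $Q_j=|u_j|^4+|y_j|^{4/3}+I_j$. By Eq. (3) and Young's inequality, after enlarging $C_M$, the drift of $E_j$ is eventually at most

$$C_M\big(1+\overline{|u|^4}\big)-Q_j/8 .$$

The delayed force is absorbed here by the term $-e^{-\tau}|y_j(t-\tau)|^{4/3}$ in $dI_j/dt$. The noise coefficient of $E_j$ is $\sqrt{2D}\,(u_j+\omega^{-1}\psi(y_j))$, and its square is at most $C+Q_j/16$.

For integers $n\ge0$, define

$$h_n(t)=n-(C_M^2+1)t+C_M\int_0^t\overline{|u|^4},\qquad \Psi_n=\overline{\varphi(E_j-h_n)},\qquad \varphi(s)=\log(1+e^s).$$

Note that $0\le\varphi''\le\varphi'\le\min(1,e^s)$. So the drift of $\Psi_n$, plus $N/2$ times its quadratic variation rate, is at most

$$\overline{\varphi'(E_j-h_n)\,\big(C_M'-Q_j/16\big)}\le C_M''e^{-h_n}.$$

The last inequality holds because $E_j$ is bounded wherever the bracket is positive.

By Eq. (12) and a union bound, with high probability, for all $n\le J+(C_M^2+1)e^{LN}$,

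$$\Psi_n(t)\le C(1+M_0)+L+1+C_M''\int_0^te^{-h_n(s)}ds .$$

Given $t$, choose $n$ so that $J/2-1\le h_n(t)<J/2$. For $s\le t$ we have $h_n(s)\ge h_n(t)+(t-s)-C_M^2$. If $J$ is large in terms of $M$, this $n$ is in the allowed range and the integral term is at most one. Hence

$$\overline{(|z|^2-J)_+}\le2\Psi_n(t)\le C(1+M_0+L).$$

Together with Eq. (18), this bounds the history by a constant independent of $M$. Choose $M$ larger than that constant. ∎

### F. Transition estimates

Let $h_*$ exceed all critical values and heights by one. Fix $L$ with $DL>h_*-\min\Phi+2$. For part (a) of the theorem, require also $L>\lambda$.

Choose $M$ large enough for Lemma 6, and so that the bound in Lemma 1(ii) implies $M$-boundedness. Require also that $e_Z\in\mathcal S_{M-1}$ whenever $\Phi(Z)\le h_*$.

Denote the patterns by $K_i$ and their free energies by $\Phi_i$. For a set $S$ of patterns, write $H_S=H(S,S^c)$. An integer time $t<t_M$ is a *visit to $i$* if $d(\xi(t),K_i)\le\delta$. From now on, constants that multiply $\eta$ in exponents do not depend on $\eta$ or $\delta$.

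**Lemma 7.** *Fix finitely many closed sets $A$ of macrostates, each with a number $h\le\min(h_*,\inf_A\mathcal F)$. Fix a small $\eta>0$. For every sufficiently small $\delta$, the following hold eventually, from any $M$-bounded history.*

*(i) The event that $(0,\theta^{-\eta}]$ contains no visit and $t_M>\theta^{-\eta}$ is negligible.*

*(ii) From a visit to $i$, the probability of hitting $A$ by time $\theta^{-\eta}$ and before $t_M$ is at most $\theta^{\,h-\Phi_i-C\eta}$.*

*(iii) There is a constant $T$ such that each nonempty proper set $S$ of patterns contains an $i$ with the following property. From a visit to $i$, the swarm is within $\delta$ of $S^c$ at some integer time in $[1,T]$ with probability at least $\theta^{\,H_S-\Phi_i+2\eta}$.*

*Proof of (ii).* We first bound the probability of a climb over a fixed horizon $T$. Start within $\delta$ of a critical state $e_Z$. Since $\mathcal F$ has compact sublevel sets, $\mathcal F\ge h-\eta$ on a uniform closed neighborhood $A'$ of $A$.

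Use Lemma 5 to compare the swarm with a thermal system started from $\Pi$, conditioned on a small neighborhood of $e_Z$ in $\mathcal S_M$. Outside an event of probability $Ce^{-LN}$, that system stays in some $\mathcal S_{M'}$ and is asymptotically equicontinuous. If it passes close to $A$, it therefore lies in $A'$ at one of finitely many grid times. Invariance of $\Pi$ and Lemma 4 give

$$
\mathbb P(\text{the swarm hits }A\text{ by time }T)\le\theta^{\,h-\Phi(Z)-3\eta}. \tag{19}
$$

The required $\delta$ does not depend on $T$.

Let $\phi_1<\dots<\phi_m$ be the critical values. We may assume that Eq. (19) also applies to the sets $\{\Phi\ge\phi_l-\eta\}$. We may also assume that these sets contain the $\delta$-neighborhoods of the critical states of level $\phi_l$.

By Lemma 3 and compactness of $\mathcal S_M$, the swarm comes within $\delta$ of a critical state at a bounded positive integer time, with probability at least $1-e^{-\gamma N}$. Iterating, we can choose $T$ so that every window of length $T$ before $\theta^{-\eta}\wedge t_M$ contains such a time, outside an event of probability $e^{-LN}$.

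Let $q_k$ be the supremum of the probability in (ii) over starts within $\delta$ of a critical state of level $\phi_k$. Consider the first time at which the swarm either hits $A$, or is within $\delta$ of a critical state of higher level at an integer time. At some integer time at most $T$ earlier, it was within $\delta$ of a critical state of level at most $\phi_k$. Summing Eq. (19) over that integer time gives

$$q_k\le2\theta^{-\eta}\Big[\theta^{\,h-\phi_k-3\eta}+\sum_{l>k}\theta^{\,\phi_l-\phi_k-4\eta}q_l\Big]+e^{-LN}.$$

Downward induction on $k$ proves (ii).

*Proof of (i) and (iii).* Let $p,q\in\mathcal S_M$ and $\beta\le DL-1$. Say that *$p$ leads to $q$ at cost $\beta$* if the following holds. For every $\eta>0$ there is an integer $T\ge2$ such that, for all large $N$, some $M$-bounded thermal state within $\eta$ of $p$ is within $\eta$ of $q$ at time $T$, with probability at least $\theta^{\beta+\eta}$.

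This relation is closed in $(p,q)$. Lemma 5 strengthens it as follows.

> $(*)$ For each $\eta>0$ there is $\delta>0$ such that, for every $\eta'>0$, there is an integer $T$ with this property. Eventually, every $M$-bounded swarm or thermal system started within $\delta$ of $p$ is within $\eta'$ of $q$ at time $T$, with probability at least $\theta^{\beta+\eta}$.

By $(*)$ and Lemma 1(ii), costs add along chains, provided the total is at most $DL-1$.

*Every $p\in\mathcal S_M$ leads to a pattern at cost zero.* By Lemma 3, $p$ leads at cost zero to a critical state $e_Z$. If $Z$ is not a local minimum, choose $Z_n\to Z$ with $\Phi(Z_n)<\Phi(Z)$. Each $e_{Z_n}$ leads at cost zero to a critical state below $\Phi(Z)$. There are finitely many of these, so closedness shows that $e_Z$ does too. Repeating this step ends at a pattern.

By $(*)$ and compactness, the swarm therefore comes within $\delta$ of a pattern at a bounded positive integer time, with probability at least $\theta^{\eta/2}$. Repeated trials prove (i).

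*Descents can be reversed.* Suppose that $\Phi(Z)\le h_*$ and that $e_Z$ leads to $K_i$ at cost zero. Consider thermal paths that start near $e_Z$ and end near $K_i$, with both ends $M$-bounded. By $(*)$ and Lemmas 1(ii) and 4, they have $\Pi$-weight at least $\theta^{\,\Phi(Z)+2\eta}$.

Conjugation of $Z$ is an isometry that fixes $e_Z$ and $K_i$ modulo symmetry. So the paths in the opposite direction have the same weight. A small neighborhood of $K_i$ in $\mathcal S_M$ has weight at most $\theta^{\,\Phi_i-\eta}$. Dividing the two weights shows that $K_i$ leads to $e_Z$ at cost $\Phi(Z)-\Phi_i$.

*Crossing a cut.* Take a path in the wedge from $S$ to $S^c$ on which $\Phi\le H_S+\eta$. Consider its points $Z$ for which $e_Z$ leads at cost zero to a pattern in $S$, and those for which it leads at cost zero to a pattern in $S^c$. These two sets are closed and nonempty, and they cover the path. They therefore share a point $Z$.

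Reverse the descent from $e_Z$ to some $i\in S$, and follow it by the descent to $S^c$. The total cost is at most $H_S+\eta-\Phi_i$. Now $(*)$ gives (iii). ∎

### G. Proof of Theorem 1

Each pattern is a strict local minimum, because critical orbits are isolated. Choose a small $\epsilon_1$ so that the $\epsilon_1$-balls around the patterns are disjoint. We may also require that the amplitudes $Z$ in the ball around $K_i$ can be joined to $K_i$ below every height $H(K_i,K_j)$, $j\ne i$. On the boundary of that ball, $\mathcal F\ge\Phi_i+\gamma_0$ for some $\gamma_0\in(0,1)$.

Apply Lemma 7 to these boundaries and to the sets $\{\Phi\ge H(K_i,K_j)\}$. By Lemmas 6 and 7(i), with high probability $t_M>e^{LN}$, and no wait for a visit during that time exceeds $\theta^{-\eta}$. By Lemma 7(i) and (ii), from a visit to $i$,

$$
\mathbb P(\text{hit }A\text{ by the next visit and before }t_M)\le\theta^{\,h-\Phi_i-C\eta}. \tag{20}
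$$

In particular, the next visit is to $j\neq i$ with probability at most $\theta^{\,H(K_i,K_j)-\Phi_i-C\eta}$.

*Balance across a cut.* Let $\zeta\le e^{LN}$ be a stopping time. Let $n_i$ be the expected number of visits to $i$ before $\zeta$, and put $g_i=n_i\theta^{-\Phi_i}$.

Fix a nonempty proper set $S$ of patterns, and divide the visits to $S$ into maximal runs of consecutive visits. Let $\chi_S$ be the probability that the first visit is to $S$. Any later run is preceded by a visit to $S^c$. So the expected number of runs that begin before $\zeta$ is at most

$$\chi_S+\sum_{j\notin S}g_j\,\theta^{\,H_S-C\eta}.$$

Take $i\in S$ from Lemma 7(iii), and call a visit to $i$ *successful* if the event described there follows it. The expected number of successful visits before $\zeta$ is at least $g_i\theta^{\,H_S+2\eta}$. A run contains at most $T$ of them. Therefore

$$
\min_Sg\le\theta^{-C\eta}\Big(\max_{S^c}g+\chi_S\,\theta^{-H_S}\Big). \tag{21}
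$$

We order the patterns by decreasing $g_i$ and apply Eq. (21) to the initial segments of this ordering.

*Part (a).* Take $\epsilon_1\le\epsilon$ and $\zeta=t=e^{\lambda N}$. By Eq. (20), the expected number of gaps between visits during which the swarm leaves its $\epsilon_1$-ball is at most $2t\theta^{\gamma_0-C\eta}$. With high probability each gap lasts at most $\theta^{-\eta}$. For small $\eta$, Markov's inequality proves the first claim.

For the second claim, Eq. (21) gives

$$\max g\le\theta^{-C\eta}\big(\min g+\theta^{-\max H}\big).$$

Both terms in the bracket are at most $2t\theta^{-\min\Phi}$. Hence $n_i\le t\,\theta^{\,\Phi_i-\min\Phi-C\eta}$. The gaps that follow visits to non-minimizing patterns therefore fill an exponentially small fraction of $[0,t]$, with high probability.

*Part (b).* First apply Lemma 7 with a tolerance $\eta_0$ satisfying $C\eta_0<\gamma_0$. Let $\epsilon_0<\epsilon_1$ be a corresponding value of $\delta$. Then apply the lemma again with any $\eta<\eta_0$ and a small $\delta\le\epsilon_0$.

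With high probability, a swarm started within $\epsilon_0$ of $K$ stays in the $\epsilon_1$-ball of $K$ until its first visit, which occurs by time $\theta^{-\eta}$. We may therefore start from a visit to $K$. Then $\chi_S=0$ whenever $K\notin S$. Write $H=H(K,\mathcal T)$.

For the lower bound, take $\zeta=t\in[1,e^{LN}]$. Apply Eq. (21) to the segments that do not contain $K$. This gives

$$\max g\le\theta^{-C\eta}g_K\le2t\,\theta^{-\Phi(K)-C\eta}.$$

To reach $\mathcal T$, the swarm must hit $\{\Phi\ge H\}$. Summing Eq. (20) over visits,

$$\mathbb P(T_{\mathcal T}<t\wedge t_M)\le\sum_ig_i\,\theta^{\,H-C\eta}\le t\,\theta^{\,\Delta-C\eta}.$$

Take $t=\theta^{-(\Delta-\epsilon)}$, with $\epsilon<\Delta$ and $\eta$ small.

For the upper bound, let $\zeta$ be the time of the first visit to $\mathcal T$, capped at $e^{LN}$. Then $g=0$ on $\mathcal T$, so we may list $\mathcal T$ last. A segment that contains $K$ and misses $\mathcal T$ has $H_S\le H$. Equation (21) therefore gives $\max g\le\theta^{-H-C\eta}$.

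Since $\Phi_i\ge\Phi(K)$ outside $\mathcal T$, the expected number of visits before $\zeta$ is at most $\theta^{-\Delta-C\eta}$. Markov's inequality and the bound on the gaps give $\zeta\le\theta^{-\Delta-C\eta}$ with high probability. For small $\eta$ this is below the cap, so $T_{\mathcal T}\le\zeta$. This proves Eq. (9). ∎

## References

[1] E. Forgoston and I. B. Schwartz, Phys. Rev. E **77**, 035203(R) (2008).

[2] L. Mier-y-Teran-Romero, E. Forgoston, and I. B. Schwartz, IEEE Trans. Robot. **28**, 1034 (2012).

[3] K. Szwaykowska, I. B. Schwartz, L. Mier-y-Teran-Romero, C. R. Heckman, D. Mox, and M. A. Hsieh, Phys. Rev. E **93**, 032307 (2016).

[4] L. Mier-y-Teran-Romero and I. B. Schwartz, EPL **105**, 20002 (2014).

[5] J. Hindes, V. Edwards, S. Kamimoto, I. Triandaf, and I. B. Schwartz, *Unstable oscillations and bistability in delay-coupled swarms*, arXiv:2002.12420.

[6] B. Lindley, L. Mier-y-Teran-Romero, and I. B. Schwartz, in *2013 American Control Conference*, pp. 4587–4591.

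[7] C. Kolon, C. Medynets, and I. Popovici, arXiv:2105.11419.

[8] D. A. Dawson and J. Gärtner, Mem. Amer. Math. Soc. **78**, no. 398 (1989).

[9] K. Bashiri and G. Menz, arXiv:1910.11828.

[10] P. Monmarché, arXiv:2503.00157.

[11] S. Banerjee, arXiv:2610.08755.

[12] N. Lingala and N. Sri Namachchivaya, arXiv:1403.3029; N. Lingala, arXiv:1706.00408.

[13] H. Tanaka, in *Stochastic Analysis (Katata/Kyoto, 1982)* (North-Holland, 1984), pp. 469–488.

[14] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

[16] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, 1993).

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[18] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (AMS, 2015), Ch. 7; L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows*, 2nd ed. (Birkhäuser, 2008), Ch. 10.
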